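# A Short Proof of the Low-SNR Capacity Formula for the Discrete-Time Non-Coherent Memoryless Rayleigh Fading Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the scalar memoryless Rayleigh fading channel under an average power constraint, with no channel state information (CSI) at either end. Rezki, Haccoun and Gagnon described its capacity and its optimal input up to $o(a^{2-\epsilon})$ as the signal-to-noise ratio (SNR) $a$ tends to zero. We give an elementary, self-contained proof of their theorem, with error $o(a^2)$. A single beta integral replaces the hypergeometric functions and the computer expansion of the original derivation. Then, Rolle's theorem shows that on-off signaling is exactly optimal at all sufficiently small SNR values, a fact which that derivation took from numerical evidence. Finally, we show that the predicted mass point location has relative error $O(a)$.**

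## I. INTRODUCTION

When a wireless channel changes from one symbol to the next, neither terminal can track it, and the relevant limit on the rate is the non-coherent capacity. At low SNR, this capacity agrees to first order with that of the unfaded channel [1], but the agreement sets in very slowly [2]. A finer description is therefore needed.

For memoryless Rayleigh fading, Abou-Faycal, Trott and Shamai proved that the optimal input amplitude takes finitely many values, zero among them, and they found numerically that two values suffice at low SNR [3]. The mutual information of such on-off inputs was expressed through hypergeometric functions in [4]. Rezki, Haccoun and Gagnon then obtained an equation for the non-zero mass point and an elementary capacity formula, valid up to $o(a^{2-\epsilon})$ [5, Theorem 1]. Their derivation, the only one we know of, appears in [6]. It relies on the numerical finding of [3] and on a computer expansion of a hypergeometric expression.

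More recently, the optimal inputs of Gaussian channels have been studied by counting sign changes in the Kuhn-Tucker condition [7]. Favano, Barletta, Dytso and Kramer applied this method to the peak-limited Rayleigh channel when the average power constraint is inactive [8]. They also identified regimes of peak and average power in which binary inputs are optimal [9]. We borrow the idea of counting sign changes from these works, but use none of their results.

In this paper, we give a new proof of [5, Theorem 1]. Our contributions are:

1) A direct derivation of the on-off mutual information from one beta integral, with an error bound that is uniform over all on-energies of at least 2 when $a\le1$.
2) A short proof that on-off signaling achieves capacity at all sufficiently small $a$, under the average power constraint alone.
3) A deduction of the theorem with error $o(a^2)$ as $a\to0$. It includes the uniqueness of the mass point among the roots greater than one, and a bound on its distance from the exact optimum.

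Section II fixes the model. Section III estimates the mutual information, and Section IV gives the optimal input and the capacity. Section V compares the two proofs, and Section VI concludes. All proofs are given in the appendices.

## II. CHANNEL MODEL

The channel is $r=hs+w$, where $h$ and $w$ are independent zero-mean circular complex Gaussian variables of variances $\sigma_h^2$ and $\sigma_w^2$. They are drawn anew at each use and are unknown to both terminals. The input satisfies $E|s|^2\le P$. Phases carry no information, so we put $x=|s|\sigma_h/\sigma_w$, $y=|r|^2/\sigma_w^2$ and $a=P\sigma_h^2/\sigma_w^2$. Given $x^2=\tau$, the output has density

$$f_\tau(y)=\frac1{1+\tau}\,e^{-y/(1+\tau)},\qquad y>0, \tag{1}$$

and the capacity in nats is $C(a)=\sup_{E[x^2]\le a}I(x;y)$.

Let $D$ denote relative entropy, so that $D(f_\tau\|f_0)=\tau-\ln(1+\tau)$. If an admissible input has output density $\bar f$, then splitting the logarithm gives

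$$I(x;y)=E\big[D(f_{x^2}\|q)\big]-D(\bar f\|q). \tag{2}$$

Here $q$ may be any density bounded below by a positive multiple of $f_0$, which makes all terms finite. This identity is standard, both at low SNR [1] and in duality bounds [10].

## III. THE CHANNEL MUTUAL INFORMATION

For $0<\rho<1/a$, consider the on-off input with $x^2=t:=1/\rho$ with probability $p:=a\rho$, and $x=0$ otherwise. Its output density is $q_\rho=(1-p)f_0+pf_t$, and we write $I(\rho)$ for its mutual information. Define

$$c=\frac{p}{1+t}=\frac{a\rho^2}{1+\rho},\qquad A(\rho)=\rho\ln\Big(1+\frac1\rho\Big), \tag{3}$$

and, for $0<\rho<1$,

$$B(\rho)=\frac{\pi\rho}{\sin\pi\rho}\cdot\frac{c^\rho}{1+\rho},\qquad G=A+B. \tag{4}$$

The function $A$ increases from $A(0+)=0$. For fixed $\rho$, both $B(\rho)$ and $B'(\rho)$ tend to zero with $a$.

*Lemma 1:* Let $0<a\le1$. Then $I(\rho)\le a(1-A(\rho))$ for all $0<\rho<1/a$, and

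$$\big|I(\rho)-a(1-G(\rho))\big|\le2a^2\rho^2\qquad\text{for }0<\rho\le\tfrac12. \tag{5}$$

*Proof:* See Appendix I. ■

The reason for (5) is that the likelihood ratio $f_t/f_0$ has an exact power-law tail under $f_0$. Extending this power law down to zero costs very little, and it turns the divergence $D(q_\rho\|f_0)$ into a beta integral.

## IV. NON-COHERENT CAPACITY AT LOW SNR

### *A. Optimality of on-off signaling*

We first compare the best on-off input with all other inputs.

*Lemma 2:* For all sufficiently small $a$, the function $I(\rho)$ has a maximizer $\rho_*$, and the corresponding on-off input is the unique capacity-achieving distribution of $x$. Moreover, $\rho_*\to0$ as $a\to0$.

*Proof:* See Appendix II. ■

The Kuhn-Tucker function of this input vanishes once at the origin and twice at the non-zero mass point. Rolle's theorem allows it only three zeros, so it cannot change sign.

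### *B. The relation between the optimal input and the SNR*

It remains to minimize $G$, which gives the theorem of [5].

*Theorem 1:* For all sufficiently small $a$, the equation

$$x_1^2-(1+x_1^2)\ln(1+x_1^2)-\pi\Big(\frac{a}{x_1^2+x_1^4}\Big)^{\frac1{x_1^2}}\csc\Big(\frac\pi{x_1^2}\Big)\Big[1+x_1^2-\pi\cot\Big(\frac\pi{x_1^2}\Big)+\ln\frac{a}{x_1^2+x_1^4}\Big]=0 \tag{6}$$

has exactly one solution $x_1>1$. As $a\to0$, the input

$$x=\begin{cases}x_1&\text{with probability }p_1=a/x_1^2,\\0&\text{with probability }1-p_1\end{cases} \tag{7}$$

achieves capacity up to $o(a^2)$, and $C(a)=C(a,x_1)+o(a^2)$, where

$$C(a,x_1)=a-a\,\frac{\ln(1+x_1^2)}{x_1^2}-a^{1+\frac1{x_1^2}}\,\frac{\pi\csc\big(\frac\pi{x_1^2}\big)\big(\frac1{x_1^2+x_1^4}\big)^{\frac1{x_1^2}}}{1+x_1^2}. \tag{8}$$

In particular, both errors are $o(a^{2-\epsilon})$ for every $\epsilon>0$.

*Proof:* See Appendix III. ■

The range $x_1>1$ is the one used in [5], [6]. The input (7) is close to the exact optimum in location and probability as well as in rate.

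*Corollary 1:* Let $x_*$ be the non-zero mass point of the capacity-achieving input and $p_*$ its probability. As $a\to0$, we have $x_*=x_1(1+O(a))$ and $p_*=p_1+o(a^2)$.

*Proof:* See Appendix IV. ■

## V. DISCUSSION

The derivation in [6] begins by quoting [3] for the optimality of two mass points, and it shows by a monotonicity argument that the power constraint is active. Lemma 2 proves both facts at once. It does not need the existence and discreteness theorems of [3].

Next, [6] evaluates four integrals, combines two Gauss hypergeometric functions through an identity, and expands the result with Mathematica for fixed $x_1$. The remainder is dropped before optimizing, although the optimal $x_1$ tends to infinity. The short computation of Appendix I replaces the evaluation and the expansion. Since its error bound is uniform, the optimization is then justified by the single chain of inequalities (16). The uniqueness of the root and Corollary 1 are additions, on which the capacity formula does not depend.

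The bound (5) is also usable at a given SNR. For $a=10^{-3}$ and $t=5$, it allows an error of at most $8\times10^{-8}$ on an on-off rate of about $5\times10^{-4}$ nats. In contrast, Lemma 2 and Theorem 1 are asymptotic statements, like the theorem of [5], and we do not compute their SNR threshold.

## VI. CONCLUSION

We have proved the low-SNR capacity formula of Rezki, Haccoun and Gagnon, with error $o(a^2)$, from the identity (2), one beta integral and elementary calculus. The same argument shows that, at sufficiently small SNR, the optimal input is exactly on-off and that (6) locates its non-zero mass point within a relative error $O(a)$.

## APPENDIX I: PROOF OF LEMMA 1

Taking $q=f_0$ in (2) gives

$$I(\rho)=a(1-A(\rho))-D(q_\rho\|f_0), \tag{9}$$

which proves the first claim.

Now let $\rho\le\frac12$, so that $p\le\frac12$ and $c\le p/3$. Let $y$ have density $f_0$, and put $U=pf_t(y)/f_0(y)=c\,e^{y/(1+\rho)}$. Then

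$$E[U]=p,\qquad \Pr(U>u)=\min\{1,(c/u)^{1+\rho}\}.$$

Let $\phi(u)=(1+u)\ln(1+u)-u$, whose derivative is $\ln(1+u)$. Since $q_\rho/f_0=1+U-p$,

$$D(q_\rho\|f_0)=E[\phi(U-p)]=E[\phi(U)]-R_1,$$

$$E[\phi(U)]=\int_0^\infty\ln(1+u)\Pr(U>u)\,du=c^{1+\rho}\int_0^\infty\frac{\ln(1+u)}{u^{1+\rho}}\,du-R_2,$$

where

$$R_1=\int_0^pE[\ln(1+U-v)]\,dv,\qquad R_2=c\int_0^1\ln(1+cu)\,(u^{-1-\rho}-1)\,du. \tag{10}$$

Integration by parts and Euler's beta integral evaluate the main term as

$$\frac{c^{1+\rho}}{\rho}\int_0^\infty\frac{u^{-\rho}}{1+u}\,du=\frac{\pi c^{1+\rho}}{\rho\sin\pi\rho}=aB(\rho).$$

Hence

$$I(\rho)=a(1-G(\rho))+R_1+R_2. \tag{11}$$

For $0\le v\le p$ we have $-2v\le\ln(1+U-v)\le U$, so $|R_1|\le p^2$. Also $0\le R_2\le c^2\int_0^1u^{-\rho}du\le2c^2\le p^2$. This proves (5). ■

## APPENDIX II: PROOF OF LEMMA 2

The integrals below may be differentiated under the integral sign, because the integrands and their parameter derivatives decay exponentially, locally uniformly in the parameters, and have at most a logarithmic singularity at zero.

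*Step 1: The best on-off input.* The function $I(\rho)$ is smooth and positive on $(0,1/a)$. It is at most the entropy of the input, so it tends to zero at both ends and has an interior maximizer $\rho_*$. For each fixed $\delta\in(0,\frac12]$, Lemma 1 gives

$$1-A(\rho_*)\ge\frac{I(\rho_*)}a\ge\frac{I(\delta)}a\longrightarrow1-A(\delta)\qquad(a\to0).$$

As $\delta$ is arbitrary, $\rho_*\to0$ and $I(\rho_*)/a\to1$.

From now on let $t=1/\rho_*$, $p=a\rho_*$, $q=q_{\rho_*}$ and $\beta=1/(1+t)$. Define

$$i(\tau)=D(f_\tau\|q),\qquad\gamma=\frac{i(t)-i(0)}t,\qquad K(\tau)=i(0)+\gamma\tau-i(\tau).$$

Then $K(0)=K(t)=0$ and $I(\rho_*)=i(0)+\gamma a$. Since $0\le i(0)\le-\ln(1-p)=o(a)$, we have $\gamma\to1$, while $\beta\to0$. Thus $\gamma>\beta>0$ for small $a$.

By (2), every admissible input satisfies

$$I(\rho_*)-I(x;y)=\gamma\big(a-E[x^2]\big)+E[K(x^2)]+D(\bar f\|q). \tag{12}$$

For on-off inputs this reads $I(\rho_*)-I(\rho)=a\rho K(1/\rho)+D(q_\rho\|q)$. The left side and the last term are both minimal at $\rho_*$, so differentiation there gives $K'(t)=0$.

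*Step 2: $K$ has no further zeros.* We use the classical argument behind the Descartes-Laguerre rule of signs [11, Part V]. Zeros are counted with multiplicity, and $\partial$ denotes differentiation. For real $v$ and smooth $g$ on $(0,\infty)$, Rolle's theorem applied to $e^{vy}g(y)$ shows that passing from $g$ to $(\partial+v)g$ loses at most one zero. So if $n$ such operators turn $g$ into a function without zeros, then $g$ has at most $n$ zeros.

We have $i(\tau)=-1-\ln(1+\tau)-\int f_\tau\ln q$. Under $f_\tau$, the mean of $y$ is $1+\tau$, and the mean of $\ln y$ is $\ln(1+\tau)$ plus a constant. Hence, for some constant $\kappa>0$,

$$K(\tau)=\int_0^\infty f_\tau(y)k(y)\,dy,\qquad k(y)=\ln\frac{y\,e^{\gamma y}q(y)}{\kappa}. \tag{13}$$

The function $k$ has the same sign as

$$g(y)=q(y)-\frac{\kappa e^{-\gamma y}}y=(1-p)e^{-y}+p\beta e^{-\beta y}-\kappa\int_\gamma^\infty e^{-vy}\,dv.$$

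Since $\gamma>\beta$,

$$(\partial+1)^2(\partial+\beta)\,g(y)=\kappa\int_\gamma^\infty(v-1)^2(v-\beta)\,e^{-vy}\,dv>0.$$

Thus $k$ vanishes at no more than three points. Let $y_1,\dots,y_n$, with $n\le3$, be those at which it changes sign, and put $F(z)=\int_0^\infty k(y)e^{-zy}dy$ for $z>0$. Then

$$\prod_{j=1}^n(\partial+y_j)\,F(z)=\int_0^\infty k(y)\prod_{j=1}^n(y_j-y)\,e^{-zy}\,dy\ne0,$$

because the integrand has one sign and is non-zero almost everywhere. So $F$ has at most three zeros. Now $K(\tau)=zF(z)$ with $z=1/(1+\tau)$, and Step 1 has already produced three zeros. Therefore $K$ vanishes only at $0$ and $t$, and the zero at $t$ is exactly double.

*Step 3: Optimality.* It follows that $K$ has one sign on $(0,\infty)\setminus\{t\}$. Since $e^{\gamma y}q(y)\ge p\beta$, equation (13) bounds $K(\tau)$ below by $\ln(1+\tau)$ plus a constant, so this sign is positive. All terms on the right of (12) are therefore non-negative, and $C(a)=I(\rho_*)$. They vanish together only if $x^2\in\{0,t\}$ almost surely and $E[x^2]=a$, which determines the input. ■

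## APPENDIX III: PROOF OF THEOREM 1

*Step 1: The formula.* Differentiating (3) and (4) gives

$$A'=\ln\Big(1+\frac1\rho\Big)-\frac1{1+\rho},\qquad A''=-\frac1{\rho(1+\rho)^2}, \tag{14}$$

$$B'=-B\ell,\qquad \ell=\pi\cot\pi\rho-\frac1\rho-1-\ln c. \tag{15}$$

With $x_1^2=1/\rho$, expression (8) is $a(1-G(\rho))$, the bracket in (6) is $-\ell$, and the left side of (6) is $-(1+x_1^2)G'(\rho)$.

We have $G(0+)=1$ and $G(1-)=\infty$, while $G(\frac12)\to\frac12\ln3<1$ as $a\to0$. So for small $a$, the function $G$ attains its minimum at some $\rho_1\in(0,1)$, and $x_1=\rho_1^{-1/2}$ solves (6). Moreover $\rho_1\to0$, because $A(\rho_1)\le G(\delta)\to A(\delta)$ for each fixed $\delta\in(0,1)$. Lemmas 1 and 2 now give

$$C(a,x_1)-2a^2\rho_1^2\le I(\rho_1)\le C(a)=I(\rho_*)\le C(a,x_1)+2a^2\rho_*^2, \tag{16}$$

where the last step uses $G(\rho_*)\ge G(\rho_1)$. Both error terms are $o(a^2)$, and $I(\rho_1)$ is the mutual information of (7).

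*Step 2: Uniqueness of the root.* We claim that, for small $a$ and all $\rho\in(0,1)$,

$$|G'(\rho)|\le\tfrac1{10}\quad\Longrightarrow\quad\rho\,G''(\rho)\ge1. \tag{17}$$

Granting this, $G'$ crosses zero only upward, and hence only once.

To prove (17), take any sequence of pairs $(a,\rho)$ with $a\to0$ and $|G'(\rho)|\le\frac1{10}$. It suffices to show that $\rho G''(\rho)\to\infty$. The function $\ell$ is decreasing, because $\sin\pi\rho<\pi\rho$ and $c$ increases with $\rho$. Hence $B''\ge B\ell^2$, and $B$ is convex. If $\rho\ge\delta>0$ along a subsequence, then

$$G'(\rho)\ge A'(1)+B'(\delta)\longrightarrow\ln2-\tfrac12>\tfrac1{10},$$

a contradiction. So $\rho\to0$, and (4), (14) and (15) give

$$B\ell=A'-G'=\ln\frac1\rho+O(1),\qquad\ell=2\ln\frac1\rho+\ln\frac1a+O(1),\qquad\ln B=-\rho\ell+O(\rho).$$

The first two relations show that eventually $B\le\frac12$. The third then shows that eventually $\rho\ell\ge\frac12$. Therefore $\rho G''\ge-1+(\rho\ell)(B\ell)\to\infty$. ■

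## APPENDIX IV: PROOF OF COROLLARY 1

We differentiate the remainders (10) with respect to $\rho$, for $\rho\le\frac12$ and $a\le1$. We have $|\partial_\rho U|\le(2/\rho+y)U$, and the mean of this bound is $a(3+\rho)\le4a$. Since $1+U-v\ge\frac12$,

$$|R_1'|\le a\,\big|E[\ln(1+U-p)]\big|+2p\,E|\partial_\rho U|\le10ap\le5a^2.$$

Since $c$ and $c'$ both lie in $(0,a]$,

$$|R_2'|\le\int_0^1\Big(2cc'+c^2\ln\frac1u\Big)u^{-1/2}\,du\le8a^2.$$

As $I'(\rho_*)=0$, equation (11) gives $|G'(\rho_*)|\le13a$, which is less than $\frac1{10}$ for small $a$. Also $G'(\rho_1)=0$. By (17), $G'$ crosses the levels $\pm\frac1{10}$ only upward, so $|G'|\le\frac1{10}$ everywhere between $\rho_1$ and $\rho_*$. Integrating $G''\ge1/\rho$ over this interval yields

$$|\ln(\rho_*/\rho_1)|\le13a.$$

The corollary follows from $x_*=\rho_*^{-1/2}$, $p_*=a\rho_*$ and $\rho_1\to0$. ■
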